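# A Second-Moment Proof of the Convergence Rate for Density Estimation From Covariate Information

Claude

*Autonomous unpublished manuscript*

Elmore, Hall, and Troynikov (2006) bounded the mean integrated squared error of a ridge estimator of the density of an unobserved variable. We give a short proof of their bound that uses second moments only. It needs no operator series, no expansion of denominators, and no large-deviation inequality. Under their assumptions on the densities and kernels, it allows a wider range of smoothing parameters and removes a divergent factor from the bound. The original argument treats the estimated operator as nonnegative, which it need not be. We allow its negative eigenvalues to be discarded, set to zero, or given any weights of the order of the reciprocal of the ridge parameter. An example shows that the theorem is false without some such convention.

KEY WORDS: Calibration; Ill-posed problem; Kernel methods; Ridge parameter; Target shift; U-statistic.

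## 1. INTRODUCTION

Suppose that the age density of a fish population is wanted, but that only covariates such as length have been recorded there. In a reference population, both age and covariates have been measured. Write $(\mathbf U,V)$ for covariates and age in the first population, and $(\mathbf S,T)$ for those in the second. If the law of the covariates given age is common to the two, then the density $g$ of $V$ satisfies

$$f_{\mathbf U}(\mathbf s)=\int g(v)f_{\mathbf S|T}(\mathbf s|v)\,dv. \tag{1}$$

Elmore, Hall, and Troynikov (2006), henceforth EHT, converted (1) to a symmetric equation $a=Ag$, estimated $a$ and $A$ by kernel methods, and regularized with a ridge parameter $\lambda$. Their main result, Theorem 1, bounds the mean integrated squared error. Its proof expands the inverse operator and the random denominators to arbitrarily high order, and controls the remainders by high moments and large deviations. Two further inequalities and one variance calculation are deferred to a separate manuscript.

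Here both expansions are avoided. We substitute an approximate solution into the empirical equation and bound the residual. That solution is first multiplied by the ratio of the estimated density of $T$ to the true one. This cancels the random denominator under the integral sign, and what remains is an ordinary U-statistic, for which a variance calculation suffices. A final step handles negative eigenvalues of the estimated operator, a possibility that EHT did not treat.

We know of no other proof of the EHT theorem, but the ingredients have precedents. Bounding a ridge error by $\lambda^{-1}$ times a residual is standard (see, e.g., Smale and Zhou 2007). The cancellation is an operator version of the usual way of clearing the denominator of a Nadaraya–Watson estimator. The U-statistic decomposition is that of Hoeffding (1948), and testing a perturbation against eigenvectors is familiar from Davis and Kahan (1970). Our approximate solution is a truncated form of the function $q$ in EHT's appendix.

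Other work on inverse problems with estimated operators includes that of Hall and Horowitz (2005), Hoffmann and Reiss (2008), and Johannes, Van Bellegem, and Vanhems (2011). Model (1) is now also known as continuous target shift, and rates for it have been given by Kim, Zhang, Zhao, and Tian (2024) and Liu and Guo (2026). Those two papers concern different estimators and impose source conditions, which are not assumed here.

## 2. METHODOLOGY

### 2.1 Overview

The data are two independent random samples, $(\mathbf S_i,T_i)$ for $1\le i\le n$ and $\mathbf U_j$ for $1\le j\le m$. The covariates are $p$-variate, and $T$ and $V$ are supported on a compact interval $\mathcal I$. The norm and inner product of $L_2(\mathcal I)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and an integral operator shares a symbol with its kernel. Put

$$B(v,w)=\int f_{\mathbf ST}(\mathbf s,v)f_{\mathbf ST}(\mathbf s,w)\,d\mathbf s,\qquad b(v)=\int f_{\mathbf U}(\mathbf s)f_{\mathbf ST}(\mathbf s,v)\,d\mathbf s,$$

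$$A(v,w)=\frac{B(v,w)}{f_T(v)f_T(w)},\qquad a(v)=\frac{b(v)}{f_T(v)}.$$

Then (1) gives $a=Ag$. As in EHT, $A$ is taken to be injective. It has eigenvalues $\theta_1\ge\theta_2\ge\cdots>0$, tending to 0, and an orthonormal basis of eigenfunctions $\phi_j$. Let $\gamma_j=\langle g,\phi_j\rangle$.

### 2.2 Estimators of $a$ and $A$

These estimators are those of EHT. Let $K_1$ and $K_2$ be bounded symmetric kernels of order $r$, supported on $[-1,1]^p$ and $[-1,1]$, and write

$$L(\mathbf s)=h_1^{-p}K_1(\mathbf s/h_1),\qquad k(v,t)=h_2^{-1}K_2\{(v-t)/h_2\}.$$

For $v$ within $h_2$ of an end of $\mathcal I$, the *edge effect rule* replaces $K_2$ by a bounded, compactly supported, one-sided kernel of order $r$, oriented so that $k(v,\cdot)$ is supported in $\mathcal I$. Define

$$\hat f_T(v)=\frac1n\sum_i k(v,T_i),\qquad \hat b(v)=\frac1{mn}\sum_{i,j}L(\mathbf U_j-\mathbf S_i)\,k(v,T_i),$$

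$$\widehat B(v,w)=\frac1{n(n-1)}\sum_{i\ne j}L(\mathbf S_i-\mathbf S_j)\,k(v,T_i)\,k(w,T_j).$$

The *ridging rule* replaces $\hat f_T$ in denominators by $\check f=\max(\hat f_T,c)$, where $0<c<\min_{\mathcal I}f_T$. Thus

$$\widehat A(v,w)=\frac{\widehat B(v,w)}{\check f(v)\check f(w)},\qquad \hat a(v)=\frac{\hat b(v)}{\check f(v)}.$$

### 2.3 Estimator of $g$

The operator $\widehat A$ is symmetric and of finite rank. Let $\hat\phi_j$ be an orthonormal basis of its eigenfunctions, with eigenvalues $\hat\theta_j$. In their (7), EHT take all $\hat\theta_j$ to be nonnegative. In their (9) they define the estimator both as $(\widehat A+\lambda I)^{-1}\hat a$ and as the corresponding eigenfunction series. The remainder bounds in their (A.2) and (A.3) rely on this inverse having norm $O(\lambda^{-1})$.

In fact $\widehat A$ can have negative eigenvalues, so the definition must be completed. We take

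$$\tilde g=R\hat a=\sum_j\psi(\hat\theta_j)\langle\hat a,\hat\phi_j\rangle\hat\phi_j, \tag{2}$$

where $R=\psi(\widehat A)$ and $\psi$ is any Borel function satisfying, for a fixed $\kappa\ge1$,

$$\psi(x)=(x+\lambda)^{-1}\ \text{ for }x\ge0,\qquad |\psi(x)|\le\kappa/\lambda\ \text{ for }x<0. \tag{3}$$

Whenever $\widehat A$ is nonnegative, (2) is exactly the EHT estimator. For other samples, (3) covers each of the following choices on $x<0$:

1. Taking $\psi(x)=0$ gives EHT's series, summed over the nonnegative eigenvalues that they list.
2. Taking $\psi(x)=1/\lambda$ sets the negative eigenvalues to zero.
3. Taking $\psi(x)=(x+\lambda)^{-1}$ if $|x+\lambda|\ge\lambda/\kappa$, and 0 otherwise, gives the exact inverse on every sample for which that inverse has norm at most $\kappa/\lambda$.

Section 3.2 shows that the bound in (3) cannot simply be dropped.

## 3. THEORETICAL PROPERTIES

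### 3.1 Rate of Convergence of $\tilde g$ to $g$

We keep EHT's assumptions on the model and the sample sizes:

**(C)** The densities $f_{\mathbf ST}$ and $f_{\mathbf UV}$ are compactly supported and have $r\ge1$ bounded derivatives on $\mathbb R^p\times\mathcal I$. The marginals $f_T$ and $f_V$ are bounded away from 0 on $\mathcal I$, the conditional densities $f_{\mathbf S|T}$ and $f_{\mathbf U|V}$ agree, and $n/m$ is bounded.

Define $\delta,\beta\ge0$ by

$$\delta^2=(nh_2)^{-1}+h_1^{2r}+h_2^{2r},\qquad \beta^2=\sum_{j=1}^\infty\min\{1,(\lambda/\theta_j)^2\}\gamma_j^2.$$

**Theorem 1.** *Assume (C), and construct $\tilde g$ as in Section 2, with any $\psi$ satisfying (3). Let the nonrandom positive parameters $h_1$, $h_2$, and $\lambda$ tend to 0 as $n\to\infty$, with $(\log\lambda)^2=O(nh_1^p)$. Then*

$$E\|\tilde g-g\|^2=O(\lambda^{-2}\delta^2+\beta^2). \tag{4}$$

To recover the result of EHT, note that they require $\lambda\to0$ and, for some $\epsilon>0$,

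$$n^{1-\epsilon}\min(h_1^p,h_2)\to\infty,\qquad n^\epsilon\max(h_1,h_2)\to0,\qquad n^\epsilon\lambda^{-2}\delta^2\to0. \tag{5}$$

For large $n$ these give $nh_1^p\ge n^\epsilon$ and $1\ge\lambda^2\ge\delta^2\ge n^{-1}$, so Theorem 1 applies. Also, $\sum_j\min(1,\theta_j/\lambda)\ge1$ once $\lambda\le\theta_1$. Hence (4) implies their conclusion,

$$E\|\tilde g-g\|^2=O\Big[\lambda^{-2}(n^{-1}+h_1^{2r}+h_2^{2r})\sum_{j=1}^\infty\min(1,\theta_j/\lambda)+\lambda^{-2}(nh_2)^{-1}+\beta^2\Big]. \tag{6}$$

The sum displayed in (6) tends to infinity as $\lambda\to0$, and (4) shows that it can be replaced by 1.

### 3.2 Failure of the Unguarded Inverse

Let $g^*=(\widehat A+\lambda I)^{-1}\hat a$, with no protection against eigenvalues near $-\lambda$. The next result explains why the estimator is defined by (2). It plays no part in the proof of Theorem 1.

**Theorem 2.** *Assume (C) with $p=1$ and $r=2$. Let $K_1$ and $K_2$ both equal $K(x)=\frac34\max(1-x^2,0)$, and let $h_1=h_2=\lambda=n^{-1/5}$, so that (5) holds. For all sufficiently large $n$ divisible by 3, either $g^*$ is undefined with positive probability or $E\|g^*-g\|^2=\infty$.*

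Models of this kind exist. For example, take $T$ and $V$ uniform on $[0,1]$, and form the covariates by adding independent noise with a smooth, compactly supported density. Thus (6) is false if it is read as a statement about $g^*$. Davidson and MacKinnon (2007) found a similar absence of moments for the jackknife instrumental variables estimator.

## APPENDIX A: PROOF OF THEOREM 1

Take $n$ large, and let $C$ denote constants that do not depend on $n$. For a random element $X$ of $L_2(\mathcal I)$, put $\|X\|_E=(E\|X\|^2)^{1/2}$. The hypotheses imply that $nh_1^p\to\infty$ and that all the densities are bounded.

The integrals of $|k|$ and $k^2$ in either argument are at most $C$ and $Ch_2^{-1}$. Those of $|L|$ and $L^2$ are at most $C$ and $Ch_1^{-p}$. By Taylor's theorem, uniformly in $\mathbf s\in\mathbb R^p$ and $v\in\mathcal I$,

$$\begin{aligned}\int k(v,t)f_{\mathbf ST}(\mathbf s,t)\,dt&=f_{\mathbf ST}(\mathbf s,v)+O(h_2^r),\\ \int L(\mathbf s-\mathbf x)f_{\mathbf ST}(\mathbf x,v)\,d\mathbf x&=f_{\mathbf ST}(\mathbf s,v)+O(h_1^r).\end{aligned} \tag{A.1}$$

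Let $J$ denote the function $\check f/f_T$, and also multiplication by it. In place of $\widehat A-A$ we work with

$$\Delta=\widehat AJ-JA,\qquad \Delta(v,w)=\frac{\widehat B(v,w)}{\check f(v)f_T(w)}-J(v)A(v,w).$$

No random denominator now involves the variable of integration, $w$.

### A.1 Second Moments

We show that $\Delta=\Delta_1+\Delta_2$ and, for every nonrandom $u\in L_2(\mathcal I)$,

$$\|Ju-u\|_E\le C\delta\|u\|,\qquad \|\hat a-a\|_E\le C\delta, \tag{A.2}$$

$$E\iint\Delta_1^2\le C\delta^2,\qquad \|\Delta_2u\|_E\le C\delta(nh_1^p)^{-1/2}\|u\|. \tag{A.3}$$

Write $X\approx x$ if $E(X-x)^2\le C\delta^2$ uniformly in the arguments $v,w\in\mathcal I$. Let $\mathcal K$ be the compact support of $\mathbf S$. For a nonrandom function $\chi$, put

$$M_\chi(v)=\frac1n\sum_i\chi(\mathbf S_i)k(v,T_i),\qquad \mu_\chi(v)=\int\chi(\mathbf s)f_{\mathbf ST}(\mathbf s,v)\,d\mathbf s.$$

The variance of $M_\chi(v)$ is at most $C(nh_2)^{-1}\int_{\mathcal K}\chi^2$, and by (A.1) its bias is at most $Ch_2^r\int_{\mathcal K}|\chi|$ in modulus. Therefore

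$$E\{M_\chi(v)-\mu_\chi(v)\}^2\le C\delta^2\int_{\mathcal K}\chi^2. \tag{A.4}$$

We apply this three times.

*The denominator.* Taking $\chi=1$ gives $\hat f_T\approx f_T$. Since $f_T>c$, also $\check f\approx f_T$, and so $J\approx1$. This yields the first part of (A.2). Moreover, $X/\check f-x/f_T=(X-xJ)/\check f$, so that

$$X\approx x\ \text{ with }x\text{ bounded}\quad\Longrightarrow\quad X/\check f(v)\approx x/f_T(v). \tag{A.5}$$

*The function $\hat b$.* We have $\hat b=M_\chi$ for $\chi(\mathbf s)=m^{-1}\sum_jL(\mathbf U_j-\mathbf s)$, and $E\chi(\mathbf s)^2\le C\{1+(mh_1^p)^{-1}\}\le C$. Applying (A.4) conditionally on the $\mathbf U_j$ gives $\hat b\approx\mu_\chi$. By (A.1),

$$\mu_\chi(v)=\frac1m\sum_jf_{\mathbf ST}(\mathbf U_j,v)+O(h_1^r).$$

This average has mean $b(v)$ and variance at most $C/m\le C\delta^2$. Hence $\hat b\approx b$, and (A.5) completes the proof of (A.2).

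*The kernel $\widehat B$.* Put $Z_i=(\mathbf S_i,T_i)$, and define

$$\begin{aligned}H_{ij}(v,w)&=L(\mathbf S_i-\mathbf S_j)k(v,T_i)k(w,T_j),\\ H^\circ_{ij}&=H_{ij}-E(H_{ij}|Z_i)-E(H_{ij}|Z_j)+EH_{ij}.\end{aligned}$$

Let $B_2$ be the average of $H^\circ_{ij}$ over $i\ne j$, and let $B_1=\widehat B-B_2$. Set

$$\Delta_2(v,w)=\frac{B_2(v,w)}{\check f(v)f_T(w)},\qquad \Delta_1=\Delta-\Delta_2.$$

With $\chi_w(\mathbf s)=E\{L(\mathbf s-\mathbf S)k(w,T)\}$, we have

$$B_1(v,w)=M_{\chi_w}(v)+M_{\chi_v}(w)-EM_{\chi_w}(v).$$

By (A.1), $\chi_w(\mathbf s)=f_{\mathbf ST}(\mathbf s,w)+O(h_1^r+h_2^r)$. So, by (A.4), each of the three terms is $\approx B(v,w)$, and thus $B_1\approx B$. Now (A.5) and $J\approx1$ give $\Delta_1\approx0$, which proves the first part of (A.3).

The functions $H^\circ_{ij}u$ have zero conditional mean given $Z_i$, and also given $Z_j$. Those with different index sets $\{i,j\}$ are therefore uncorrelated. Since the centering is an orthogonal projection,

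$$E\|B_2u\|^2\le\frac{2E\|H_{12}u\|^2}{n(n-1)}.$$

By the Cauchy–Schwarz inequality,

$$\begin{aligned}\|H_{12}u\|^2&=L(\mathbf S_1-\mathbf S_2)^2\,\|k(\cdot,T_1)\|^2\,\langle k(\cdot,T_2),u\rangle^2\\ &\le Ch_2^{-1}L(\mathbf S_1-\mathbf S_2)^2\int|k(w,T_2)|\,u(w)^2\,dw.\end{aligned}$$

Averaging over $\mathbf S_1$ and then over $Z_2$ gives $E\|H_{12}u\|^2\le C(h_1^ph_2)^{-1}\|u\|^2$. Hence $E\|B_2u\|^2\le C\delta^2(nh_1^p)^{-1}\|u\|^2$. Because $\Delta_2u=B_2(u/f_T)/\check f$ and $\check f,f_T\ge c$, the second part of (A.3) follows.

### A.2 The Residual

Define

$$q=\sum_{j:\,\theta_j>\lambda}\frac{\theta_j\gamma_j}{\theta_j+\lambda}\,\phi_j,\qquad y=(A+\lambda I)q=\sum_{j:\,\theta_j>\lambda}\theta_j\gamma_j\phi_j.$$

Comparison of coefficients gives

$$\|q\|\le\|g\|,\qquad \|y\|\le\|a\|,\qquad \|q-g\|\le\beta,\qquad \|y-a\|\le\lambda\beta.$$

Since $(\widehat A+\lambda I)Jq=Jy+\Delta q$, we have the exact identity

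$$\tilde g-g=R(\hat a-Jy-\Delta q)+(Jq-g)+e,\qquad e=\{R(\widehat A+\lambda I)-I\}Jq.$$

By (A.2) and (A.3),

$$\|\hat a-Jy-\Delta q\|_E\le C\delta+\lambda\beta,\qquad \|Jq-g\|_E\le C\delta+\beta.$$

The operator norm of $R$ is at most $\kappa/\lambda$, so

$$\|\tilde g-g\|_E\le C(\delta/\lambda+\beta)+\|e\|_E. \tag{A.6}$$

If $\widehat A$ is nonnegative, as EHT take it to be, then $e=0$ and the proof is complete. It remains to bound $e$ in general.

### A.3 Negative Eigenvalues

Let $j$ now range over the indices for which $t_j=-\hat\theta_j>0$. By (3), $e$ has components only along these $\hat\phi_j$, and

$$|\langle\hat\phi_j,e\rangle|\le2\kappa\lambda^{-1}(\lambda+t_j)\,|\langle\hat\phi_j,Jq\rangle|.$$

Consider the nonrandom curve $u(t)=(\lambda+t)(A+tI)^{-1}q$, for $t>0$. Because $\widehat A\hat\phi_j=-t_j\hat\phi_j$,

$$\langle\hat\phi_j,\Delta u(t_j)\rangle=-\langle\hat\phi_j,J(A+t_jI)u(t_j)\rangle=-(\lambda+t_j)\langle\hat\phi_j,Jq\rangle.$$

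Consequently,

$$\|e\|\le\frac{2\kappa}\lambda\Big\{\sum_j\langle\hat\phi_j,\Delta u(t_j)\rangle^2\Big\}^{1/2}. \tag{A.7}$$

To obtain $u(t)$, each of the finitely many nonzero coefficients of $q$ is multiplied by $(\lambda+t)/(\theta+t)$, where $\lambda<\theta\le\theta_1$. This ratio increases to 1, and its derivative is at most $\min\{(\lambda+t)^{-1},\theta_1t^{-2}\}$. Hence

$$\|u(t)\|\le\|q\|,\qquad u(t)=q-\int_t^\infty u'(s)\,ds,\qquad \int_0^\infty\|u'(s)\|\,ds\le C|\log\lambda|.$$

Writing $\Delta_1^*$ for the adjoint of $\Delta_1$, we deduce that

$$|\langle\hat\phi_j,\Delta u(t_j)\rangle|\le\|q\|\,\|\Delta_1^*\hat\phi_j\|+|\langle\hat\phi_j,\Delta_2q\rangle|+\int_0^\infty|\langle\hat\phi_j,\Delta_2u'(s)\rangle|\,ds.$$

Insert this in (A.7). The inequalities of Minkowski and Bessel give

$$\|e\|\le\frac{2\kappa}\lambda\Big\{\|q\|\Big(\iint\Delta_1^2\Big)^{1/2}+\|\Delta_2q\|+\int_0^\infty\|\Delta_2u'(s)\|\,ds\Big\}.$$

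Here $\Delta_2$ acts only on nonrandom functions. So, by (A.3) and Minkowski's inequality again,

$$\|e\|_E\le C\lambda^{-1}\delta\,\{1+(nh_1^p)^{-1/2}|\log\lambda|\}\le C\delta/\lambda.$$

Together with (A.6), this proves (4). ∎

## APPENDIX B: PROOF OF THEOREM 2

Write $h=n^{-1/5}$ and $n=3l$, and set $\|g^*\|=\infty$ where $g^*$ is undefined. It suffices to show that $E\|g^*\|^2=\infty$.

Choose a nondegenerate closed rectangle $Q_1\times Q_2$ on which $f_{\mathbf ST}>0$, with $Q_2$ interior to $\mathcal I$. By (1) and (C), $f_{\mathbf U}>0$ on $Q_1$. Fix $s$ interior to $Q_1$, and distinct $v_{-1},v_0,v_1$ interior to $Q_2$. Let $z\in\mathbb R^{2n}$ be the sample having $l$ points at each of $(s+\sigma h/2,v_\sigma)$, for $\sigma=-1,0,1$. Let $d$ be the displacement that moves these points to $(s+\sigma h,v_\sigma)$.

For these samples and large $n$, the three functions

$$\xi_\sigma=k(\cdot,v_\sigma)/\check f=\min\{3,k(\cdot,v_\sigma)/c\}$$

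have disjoint supports and a common squared norm asymptotic to $18h$. At $z$,

$$\widehat A(v,w)=\frac{l^2}{n(n-1)h}\sum_{\sigma,\sigma'}\Big[K\Big(\frac{\sigma-\sigma'}2\Big)-\frac{K(0)}l\mathbb 1_{[\sigma=\sigma']}\Big]\xi_\sigma(v)\xi_{\sigma'}(w).$$

The matrix in brackets is tridiagonal, with diagonal entries tending to $3/4$ and adjacent entries $9/16$. So the least eigenvalue of $\widehat A$ tends to $2(3/4-9\sqrt2/16)<0$, and is below $-\lambda$ for large $n$. At $z+d$ the corresponding matrix is $(1-l^{-1})K(0)$ times the identity, so $\widehat A$ is nonnegative.

Fix such a large $n$. By continuity there is a small ball $N$ about $z$ with the following properties. For each $x\in N$, there are $\tau_0\in(0,1)$ and a unit vector $\phi$ such that $(\widehat A+\lambda I)\phi=0$ at the sample $x+\tau_0d$. Throughout $N+[0,1]d$, we have $[S_i-h,S_i+h]\subset Q_1$ and $T_i\in Q_2$, and the three groups of $S_i$ remain separated. For almost every $x$, the $S_i$ are then distinct along the whole segment $x+[0,1]d$.

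Take such an $x$. At $x+\tau_0d$ we have $\langle\hat a,\phi\rangle=m^{-1}\sum_j\eta(U_j)$, where

$$\eta=\frac1n\sum_i\zeta_iL(\cdot-S_i),\qquad \zeta_i=\langle k(\cdot,T_i)/\check f,\phi\rangle.$$

Some $\zeta_i$ is nonzero, because $\widehat A\phi\ne0$. If $S_i$ is the largest point with $\zeta_i\ne0$, then $\eta$ is nonzero and of constant sign on an interval just to the left of $S_i+h$. With positive probability all the $U_j$ fall in that interval, and then $\langle\hat a,\phi\rangle\ne0$.

Fix such $U_j$ and keep $\phi$ fixed. Both $\widehat A$ and $\hat a$ are Lipschitz in $\tau$ along $x+\tau d$. Wherever $g^*$ is defined on this segment,

$$|\langle\hat a,\phi\rangle|=|\langle g^*,(\widehat A+\lambda I)\phi\rangle|\le C_n|\tau-\tau_0|\,\|g^*\|,$$

with $C_n$ not depending on $\tau$. The left side has a nonzero limit as $\tau\to\tau_0$, so $\int_0^1\|g^*\|^2\,d\tau=\infty$.

Now average over the $U_j$ and integrate over $x\in N$. The density of the sample is bounded away from 0 on $N+[0,1]d$, so Tonelli's theorem gives $E\|g^*\|^2=\infty$. ∎
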